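# How Small Must Small Features Be? Sharp Thresholds for the Minimal Degree Bias on non-Boolean Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the weight variance $\varepsilon$ of a random feature (RF) model must be, in terms of the dimension $d$, for the model to extrapolate with minimal degree. On Boolean inputs the standard choice $\varepsilon=1/d$ is enough. On general inputs, Pushkin, Berthier and Abbe (2024) proved this bias for polynomial activations when $\varepsilon\to0$ with $d$ fixed. We determine the scale at which that limit takes effect. (1) For activations of degree $p$ and sparse tasks of minimal degree $s\le p-2$, the condition $\varepsilon=o(d^{-\lfloor (p-s)/2\rfloor})$ suffices and cannot be weakened. (2) For a class of non-polynomial activations and $q$-ary tokens, the threshold is exponentially small. It is $\kappa_q^{-d}$, where $\kappa_q=\sum_{j<q/2}\binom{2j}{j}4^{-j}$, so $(2/3)^d$ for ternary tokens. For softplus we compute the whole transition. For other activations, a model trained on the constant $1$ just above the threshold makes exponentially large predictions. (3) For softplus on continuous inputs, no positive variance is small enough.

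## 1 Introduction

In generalization on the unseen (GOTU), a model fits a target perfectly on one part of its domain and is tested on the rest. Since no estimation error is left, its predictions reveal its implicit bias. Abbe et al. (2024) showed that RF models trained on sparse Boolean targets select an interpolator of minimal degree. Their result holds in the *sparse regime*, where the weights have variance $\varepsilon=1/d$ and $d\to\infty$.

Pushkin et al. (2024) showed that this can fail once tokens take three or more values. They recovered the bias in the *small features regime*, where $d$ is fixed and $\varepsilon\to0$. Their Theorem 4.2 covers every training set and every polynomial activation with non-zero coefficients. Their experiments suggest the same behavior for softplus and some other standard activations.

That theorem does not say how $\varepsilon$ must scale with $d$, or whether the activation has to be a polynomial. One might hope that a variance slightly below $1/d$ already gives the bias for any reasonable activation. We show that the required variance is much smaller, and we give matching upper and lower bounds on it.

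## 2 Contributions and a Motivating Example

Take tokens in $\{-1,0,1\}$, the softplus activation $\sigma(t)=\log(1+e^t)$, and the target $f=1$. Train on all inputs with $x_1=1$. The minimal degree interpolator is the constant $1$. When does the model learn it?

Let $d\to\infty$ and $\varepsilon\to0$ with $\varepsilon\,(3/2)^{d-1}\to\tau\in[0,\infty]$. We prove that the learned function converges to
$$1+\frac{\tau}{\tau+2\log^22}\cdot\frac{x_1-1}{2}.$$
With $\varepsilon=0.6^d$ the model learns $1$. With $\varepsilon=0.7^d$, $d^{-100}$ or $1/d$, it learns $(1+x_1)/2$ and predicts $0$ whenever $x_1=-1$.

Our general results are the following.

1. (Polynomial activations) The theorem of Pushkin et al. holds in growing dimension for $\varepsilon=o(d^{-\lfloor(p-s)/2\rfloor})$. For every $p\ge s+2$ there is an example where it fails at every larger variance up to $1/d$. See Theorem 4.1.
2. (Non-polynomial activations, below the threshold) On $q$-ary alphabets, the theorem extends to a class of smooth activations when $\varepsilon\le A^{-d}$ with $A>\kappa_q$. See Theorem 5.3.
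3. (Non-polynomial activations, above the threshold) The constant $\kappa_q$ is optimal for every $q\ge3$. Smooth rectifiers lose the bias exactly at $\varepsilon\asymp\kappa_q^{-d}$ (Theorem 6.1), and other activations give diverging predictions (Theorem 6.2). On continuous inputs the theorem is false for softplus (Proposition 6.3).

## 3 Background

### 3.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ under the standard Gaussian measure. Let $H_k$ be the orthonormal Hermite polynomials, and set
$$K_q(g)=\sum_{k<q}H_k(0)H_k(g),\qquad \kappa_q=K_q(0)=\|K_q\|^2=\sum_{0\le j<q/2}\binom{2j}{j}4^{-j}.$$
Thus $\kappa_2=1$, $\kappa_3=\kappa_4=3/2$, $\kappa_5=\kappa_6=15/8$, and $\kappa_q\sim\sqrt{2q/\pi}$. Every univariate polynomial $P$ of degree less than $q$ satisfies
$$P(0)=\langle K_q,P\rangle,\qquad P(0)^2\le\kappa_q\|P\|^2. \tag{1}$$

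Fix $R\ge1$. An *alphabet* is a set $\mathcal X\subset[-R,R]$ of $q$ points. It is *symmetric* if $\mathcal X=-\mathcal X$ and $1\in\mathcal X$. All integer alphabets in Pushkin et al. are symmetric. Constants $C$ may change from line to line and never depend on $d$ or $\varepsilon$.

### 3.2 Random Feature Model and Tasks

Let $g_0,\dots,g_d$ be independent standard Gaussians, and put $b=\sqrt\varepsilon g_0$ and $w_i=\sqrt\varepsilon g_i$. The infinite-width RF model is
$$F_a(x)=\langle a,\phi_x\rangle,\qquad \phi_x=\sigma(w\cdot x+b),\qquad a\in L^2.$$
A *task* is a target $f$ together with a training set $\mathcal U^c\subset\mathbb R^d$. If some $F_a$ equals $f$ on $\mathcal U^c$, there is a unique such $a^*$ of minimum norm, and it lies in the closed span of $\{\phi_x:x\in\mathcal U^c\}$. We write $F^*=F_{a^*}$.

If $\mathcal U^c$ is finite or $\sigma$ is a polynomial, this span has finite dimension. The law of large numbers, applied to the Gram matrix of a basis of features, then shows that $F^*$ is the almost sure limit of the minimum-norm interpolators of width $N\to\infty$. This is the limit studied by Pushkin et al.

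A task has *complexity $(s,B)$* if $f$ agrees on $\mathcal U^c$ with a polynomial of degree at most $s$ whose coefficients have absolute sum at most $B$. For a fixed sparse task embedded in dimension $d$, one can take $s$ to be the minimal degree and $B$ independent of $d$. We measure the excess over degree $s$ by
$$\operatorname{exc}_s(F)=\sup\big\{|\partial_v^{s+1}F(x)|:\ |v|=1,\ x\in[-R,R]^d\big\}.$$
By Taylor's formula, as a function of any fixed number of coordinates, $F$ is uniformly within $O(\operatorname{exc}_s(F))$ of a polynomial of degree at most $s$.

Our lower bounds use training sets inside $\{x_1=1\}$. There we write
$$x=(x_1,x'),\qquad w=(w_1,w'),\qquad \beta=w_1+b\sim\mathcal N(0,2\varepsilon).$$
Then $a^*$ is a function of $(\beta,w')$, and so is independent of $b-w_1$. The *constant task* has $f=1$ and $\mathcal U^c=\{1\}\times\mathcal X^{d-1}$. For this task on a symmetric alphabet, uniqueness implies that $a^*$ is even in each coordinate of $w'$.

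## 4 The Threshold for Polynomial Activations

**Theorem 4.1.** *Let $0\le s\le p$ and $n=\lfloor(p-s)/2\rfloor$.*

*(a) Let $\sigma$ be a polynomial of degree $p$ with all coefficients non-zero, and let $\varepsilon\le1/d$. Every task of complexity $(s,B)$ can be interpolated, and*
$$\operatorname{exc}_s(F^*)\le CB\,(\varepsilon d^{\,n})^{1/2}.$$

*(b) Let $p\ge s+2$ and $\sigma(t)=(1+t)^p+\lambda t^{s+1}$, where $\lambda$ is a large enough constant depending on $p$. Consider $f=x_2\cdots x_{s+1}$ on $\{1\}\times\mathcal X^{d-1}$ with $|\mathcal X|>p$, a task of minimal degree $s$. For all large $d$ and all $\varepsilon\in[d^{-n},d^{-1}]$, the coefficient of $x_1x_2\cdots x_{s+1}$ in $F^*$ is at least $1/3$.*

The proof is in Appendix A.

**Remark 4.2.** No single power $\varepsilon=d^{-c}$ gives the bias for all polynomial activations, even for the target $f=1$. The small features regime and the sparse regime can be separated by an arbitrarily large power of $d$.

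## 5 Min-Degree Interpolation with Non-Polynomial Activations

Besides non-vanishing Taylor coefficients, we need the ratios of these coefficients to vary regularly. Call a sequence $\rho:\mathbb N\to\mathbb R$ *tame* if there are $C,J$ such that every polynomial $P(t)=\sum_kp_kt^k$ satisfies
$$\Big|\sum_kp_k\rho(k)\Big|\le C\max_{j\le J}\max_{|t|\le1}|P^{(j)}(t)|.$$
In other words, $\rho$ is the moment sequence of a distribution supported on $[-1,1]$.

Let $\nu\in\{1,2\}$. Let $h$ be a smooth function, even if $\nu=2$, and put $c_k=h^{(k)}(0)$. We call $h$ *regular of step $\nu$* if there are a tame $\rho$ and a constant $C$ such that, for all $k\in\nu\mathbb N$ and $t\in\mathbb R$,
$$c_k\ne0,\qquad c_{k+\nu}=\rho(k)c_k,\qquad |h^{(k)}(t)|\le C^{k+1}|c_k|e^{C|t|}. \tag{2}$$

**Assumption 5.1.** The activation is of one of two types.

- Type I: $\sigma$ is regular of step $1$.
- Type II (smooth rectifier): $\sigma(t)=t/2+h(t)$, where $h$ is regular of step $2$ and $h'$ is bounded.

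**Example 5.2.** Type I includes $\cos t+\sin t$, the functions $e^t+\sinh(ut)$ for $0\le u<1$, and $e^t$ plus any polynomial that leaves all Taylor coefficients non-zero. Type II includes softplus, and GELU and SiLU plus any non-zero constant. These claims are checked in Appendix F.

**Theorem 5.3.** *Let $\mathcal X$ be an alphabet with $q\ge3$. Assume either that $\sigma$ is of type I and $A>\kappa_q$, or that $\sigma$ is of type II, $A>\sqrt{\kappa_q}$, $\mathcal X$ is symmetric, and $s$ is even or equal to $1$. For all large $d$ and all $\varepsilon\le A^{-d}$, every task of complexity $(s,B)$ with $\mathcal U^c\subset\mathcal X^d$ can be interpolated, and*
$$\operatorname{exc}_s(F^*)\le CB\,(\varepsilon\kappa_q^{\,d})^{1/2}.$$

For smooth rectifiers, the condition $\varepsilon\kappa_q^d\to0$ is therefore sufficient. The restriction on $s$ reflects the vanishing of their odd Taylor coefficients beyond the first.

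Appendix B contains the proof. As in Pushkin et al., a bound on $\|a^*\|$ controls the high-degree part of $F^*$. The new step is to compute the cost of a polynomial on a grid of $q^d$ points. Taking divided differences turns the features into perturbed monomials $g^\alpha$ with all $\alpha_i<q$. Fitting the constant $1$ then amounts to representing evaluation at $g=0$, which by (1) has squared norm $\kappa_q^d$.

The difficulty is that monomials form an exponentially ill-conditioned basis, so bounding the perturbation term by term gives the wrong exponent. We instead express its leading terms through dilations, whose norm on each coordinate is at most $\sqrt{\kappa_q}$ (Lemma B.2).

## 6 Loss of the Bias Above the Threshold

For smooth rectifiers the transition can be computed exactly.

**Theorem 6.1.** *Let $\sigma$ be of type II, and consider the constant task on a symmetric alphabet with $q\ge3$. Let $d\to\infty$ and $\varepsilon\to0$ with $\varepsilon\kappa_q^{\,d-1}\to\tau\in[0,\infty]$. If $0\notin\mathcal X$, assume also that $\varepsilon\le d^{-3}$. Then, uniformly on $\mathcal X^d$,*
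$$F^*(x)=1+\frac{\tau}{\tau+2\sigma(0)^2}\cdot\frac{x_1-1}{2}+o(1),$$
*where the first fraction is $1$ if $\tau=\infty$.*

The location of the transition depends on the alphabet only through its size. Adding a constant to the activation, which restores the bias for ReLU in the experiments of Pushkin et al., changes only the constant $\sigma(0)^2$ here.

For type I activations the constant $\kappa_q$ is also optimal, and the predictions need not stay bounded.

**Theorem 6.2.** *Consider the constant task on a symmetric alphabet with $q\ge3$. For every $A<\kappa_q$ close enough to $\kappa_q$, there are $u\in(0,1)$ and $c>0$ such that, with $\sigma(t)=e^t+\sinh(ut)$ and $\varepsilon=A^{-d}$,*
$$F^*(-1,x')\le-e^{cd}\qquad\text{for all large }d\text{ and all }x'\in\mathcal X^{d-1}.$$

This activation is entire and increasing, and all its Taylor coefficients are positive.

Since $\kappa_q\to\infty$, one expects the admissible range of $\varepsilon$ to disappear on continuous inputs. It does so already in dimension two.

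**Proposition 6.3.** *Let $\sigma$ be softplus, $f=1$ and $\mathcal U^c=\{x\in\mathbb R^d:x_1=1\}$. For every $d\ge2$ and every $\varepsilon>0$, we have $F^*(x)=(1+x_1)/2$.*

These three results are proved in Appendices C, D and E.

**Remark 6.4.** Table 2 of Pushkin et al. reports that softplus with small features learns the constant on this task. That experiment fits $65536$ samples with $1024$ features in finite time. Proposition 6.3 shows that the exact minimum-norm interpolator behaves differently, so their theorem cannot be extended to explain the experiment.

## 7 Additional Related Literature

The closest work is Pushkin et al. (2024). Their Example 5.3 shows the failure of the bias for $\sigma(t)=(1+t)^2$ at $\varepsilon=1/d$. This already shows that Theorem 4.1(a) is sharp in the case $p=2$, $s=0$. Chen et al. (2024) extend the Boolean min-degree bias to RF models with a projection.

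The small features regime is a *flat limit* in the sense of kernel interpolation. Polynomial flat limits were established by Driscoll and Fornberg (2002) and Schaback (2005), and developed further by Barthelmé and Usevich (2021) and Barthelmé et al. (2023). These results keep the dimension and the nodes fixed.

The Gaussian kernel space does not contain the non-zero constants (Steinwart et al., 2006). Dette and Zhigljavsky (2021) extend this to other translation-invariant kernels by relating the cost of the constant to the Christoffel function of the spectral measure at the origin. Our $1/\kappa_q$ is that quantity for the Gaussian measure, and the connection is theirs. We establish it for RF kernels, which are in general neither translation-invariant nor products over coordinates, with error control in growing dimension. Reading affine information from the behavior of a rectifier network at infinity, as in Proposition 6.3, goes back at least to Savarese et al. (2019).

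## 8 Conclusion

Small features restore the min-degree bias on non-Boolean inputs, but the variance may have to be polynomially small for polynomial activations and exponentially small for smooth ones. Boolean inputs escape the exponential requirement because $\kappa_2=1$. Our results concern exact interpolation at infinite width. They do not cover the sigmoid or $\tanh$, whose thresholds we leave open.

## References

- Abbe, E., Bengio, S., Lotfi, A., and Rizk, K. Generalization on the unseen, logic reasoning and degree curriculum. *JMLR* 25, 2024. Conference version in ICML 2023.
- Barthelmé, S., Amblard, P.-O., Tremblay, N., and Usevich, K. Gaussian process regression in the flat limit. *Ann. Statist.*, 2023.
- Barthelmé, S. and Usevich, K. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.
- de Boor, C. Divided differences. *Surveys in Approximation Theory* 1, 2005.
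- Chen, Y., et al. Low-dimension-to-high-dimension generalization and its implications for length generalization. arXiv:2410.08898, 2024.
- Dette, H. and Zhigljavsky, A. Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968, 2021.
- Driscoll, T. and Fornberg, B. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 2002.
- Pushkin, D., Berthier, R., and Abbe, E. On the minimal degree bias in generalization on the unseen for non-Boolean functions. ICML 2024. arXiv:2406.06354.
- Savarese, P., Evron, I., Soudry, D., and Srebro, N. How do infinite width bounded norm networks look in function space? COLT 2019.
- Schaback, R. Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.* 21, 2005.
- Steinwart, I., Hush, D., and Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

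## A Proof of Theorem 4.1

**Lemma A.1.** *Let $\sigma$ be a polynomial or satisfy Assumption 5.1, and let $\varepsilon\le1/d$. Then $\operatorname{exc}_s(F_a)\le C\varepsilon^{(s+1)/2}\|a\|$.*

*Proof.* Each derivative of $\sigma$ grows at most exponentially, so
$$\partial_v^{s+1}F_a(x)=\mathbb E\big[a\,(w\cdot v)^{s+1}\sigma^{(s+1)}(w\cdot x+b)\big].$$
Here $w\cdot v\sim\mathcal N(0,\varepsilon)$, and $w\cdot x+b$ has variance at most $R^2+1$. Apply Hölder's inequality. ∎

**Proof of part (a).** Let $Q$ be a polynomial of degree at most $l$ in $g_0,\dots,g_d$. We have $H_k(0)=0$ for odd $k$ and $|H_k(0)|\le1$ for even $k$. At most $(d+2)^{\lfloor l/2\rfloor}$ multi-indices of degree at most $l$ have only even entries. Expanding in Hermite polynomials and using $H_k'=\sqrt kH_{k-1}$ gives
$$Q(0)^2\le(d+2)^{\lfloor l/2\rfloor}\|Q\|^2,\qquad\|\partial_iQ\|\le\sqrt l\,\|Q\|.$$

Let $\alpha\in\mathbb N^d$ with $k=|\alpha|\le s$. On polynomials of degree at most $p$, consider the functional
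$$Q\mapsto\frac{\partial^\alpha Q(0)}{\varepsilon^{k/2}\sigma^{(k)}(0)}.$$
It sends $\phi_x$ to $x^\alpha$, so its Riesz representer $a$ satisfies $F_a(x)=x^\alpha$. Its squared norm is at most $C\varepsilon^{-k}d^{\lfloor(p-k)/2\rfloor}$, which is at most $C\varepsilon^{-s}d^n$ because $\varepsilon\le1/d$. Summing over monomials gives $\|a^*\|\le CB\varepsilon^{-s/2}d^{n/2}$. Lemma A.1 concludes. ∎

**Proof of part (b).** Let $S=\{2,\dots,s+1\}$, and write $x_S$ and $w_S$ for products over $S$. Put $z=\beta+w'\cdot x'$. In this proof, constants depend only on $p$.

*Step 1: an interpolator of small norm.* The operator
$$\mathcal L=(1+\beta)\partial_\beta+\sum_{i\ge2}w_i\partial_{w_i}-p$$
sends $\psi(z)$ to $(1+z)\psi'(z)-p\psi(z)$. It annihilates $(1+z)^p$, so
$$\mathcal L\sigma(z)=\lambda(s+1)z^s+\lambda(s+1-p)z^{s+1}.$$
We have $\mathbb E[w_Sz^s]=s!\,\varepsilon^sx_S$, and $\mathbb E[w_Sz^{s+1}]=0$ by parity. Let $\xi=(\beta/\sqrt{2\varepsilon},g_2,\dots,g_d)$, a standard Gaussian vector. Gaussian integration by parts gives
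$$\lambda(s+1)!\,\varepsilon^sx_S=\mathbb E[w_S\,\mathcal L\sigma(z)]=\mathbb E\Big[w_S\Big(\frac{\beta}{2\varepsilon}+|\xi|^2-d-s-p\Big)\sigma(z)\Big].$$
This exhibits an interpolator, and therefore
$$\|a^*\|\le C\lambda^{-1}\varepsilon^{-s/2}(\varepsilon^{-1/2}+d^{1/2})\le C\lambda^{-1}\varepsilon^{-(s+1)/2}. \tag{3}$$

*Step 2: the term $\lambda t^{s+1}$ carries the target.* Since $|\mathcal X|>p$, the equality $F^*(1,x')=x_S$ is an identity of polynomials. Let $\Delta$ be the Laplacian in $x_{s+2},\dots,x_d$, and let $r$ be the average of $g_{s+2}^2,\dots,g_d^2$. Set $y=\lambda(s+1)!\,\mathbb E[a^*w_S\beta]$. Applying $\Delta^k\prod_{i\in S}\partial_i$ to the identity at $x'=0$ yields
$$\frac{p!}{(p-s)!}\mathbb E\big[a^*w_S(1+\beta)^{p-s}\big]=1-y,\qquad \mathbb E\big[a^*w_S\,r^k(1+\beta)^{p-s-2k}\big]=0\quad(1\le k\le n).$$
By the binomial theorem,
$$1-y=\frac{p!}{(p-s)!}\,\mathbb E\Big[a^*w_S(1+\beta)^{p-s-2n}\big((1+\beta)^2-r\big)^n\Big].$$
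For each fixed $j$, the $L^j$ norm of $(1+\beta)^2-r$ is $O(d^{-1/2})$. With (3), this gives $|1-y|\le C\lambda^{-1}(\varepsilon d^n)^{-1/2}$, which is at most $1/4$ for large $\lambda$.

*Step 3: the coefficient.* The coefficient of $x_1x_S$ is $\mathbb E[a^*w_1w_S\,\sigma^{(s+1)}(b)]$. By (3), replacing $\sigma^{(s+1)}(b)$ with $\sigma^{(s+1)}(0)$ changes it by $O(\sqrt\varepsilon)$. Since $b-w_1$ is independent of $(\beta,w')$, we have $\mathbb E[a^*w_1w_S]=\frac12\mathbb E[a^*\beta w_S]$. Also $\sigma^{(s+1)}(0)\ge\lambda(s+1)!$. The coefficient is thus at least $y/2-O(\sqrt\varepsilon)\ge3/8-O(d^{-1/2})$. ∎

## B Proof of Theorem 5.3

From now on $\kappa=\kappa_q$.

**Lemma B.1.** *Finitely supported sequences and polynomial sequences are tame. Sums, products and shifts $k\mapsto\rho(k+j)$, $j\ge0$, of tame sequences are tame. Tame sequences grow at most polynomially.*

*Proof.* Write $\rho[P]=\sum_kp_k\rho(k)$. For finitely supported $\rho$, this is a fixed combination of derivatives of $P$ at $0$. For polynomial $\rho$, it is a fixed combination of derivatives at $1$. Sums are immediate, and a shift corresponds to $\rho[t^jP]$.

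For products, $(\rho\rho')[P]=\rho[Q]$ with $Q(t)=\rho'[z\mapsto P(tz)]$. For $|t|\le1$, the derivative $Q^{(j)}(t)=\rho'[z\mapsto z^jP^{(j)}(tz)]$ is bounded in terms of finitely many derivatives of $P$ on $[-1,1]$. Finally, taking $P=t^k$ gives the growth bound. ∎

**Lemma B.2.** *Let $D_tP(g)=P(tg)$. If $\deg P<q$ and $|t|\le1$, then $\|D_tP\|^2\le\kappa_q\|P\|^2$.*

*Proof.* Let $G,G'$ be independent standard Gaussians. Applying (1) to the polynomial $g\mapsto P(y+\sqrt{1-t^2}\,g)$ gives
$$P(y)^2\le\kappa_q\,\mathbb E\,P\big(y+\sqrt{1-t^2}\,G'\big)^2.$$
Set $y=tG$ and average over $G$. ∎

Let $W\subset L^2$ be the span of the monomials $g^\alpha$ in $g_0,\dots,g_m$ with $\alpha_0\le1$ and $\alpha_1,\dots,\alpha_m<q$.

**Lemma B.3.** *If $\rho$ is tame, the operator $M_\rho:g^\alpha\mapsto\rho(|\alpha|)g^\alpha$ on $W$ has norm at most $C(m+1)^C\kappa^{m/2}$, with $C$ independent of $m$.*

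*Proof.* For unit vectors $v,v'\in W$, we have $\langle v',M_\rho v\rangle=\rho[P]$, where $P(t)=\langle v',D_t^{\otimes(m+1)}v\rangle$. The $j$-th derivative of $D_t^{\otimes(m+1)}$ is a sum of $(m+1)^j$ tensor products. In each, at most $j$ factors are differentiated, and these have bounded norm. The other factors have norm at most $\sqrt\kappa$ by Lemma B.2. Hence $|P^{(j)}|\le C_j(m+1)^j\kappa^{m/2}$ on $[-1,1]$. ∎

**Lemma B.4.** *The linear functionals on $\mathbb R^{\mathcal X}$ have a basis $\ell_0,\dots,\ell_{q-1}$ such that $\ell_k(\psi)=\mathbb E\,\psi^{(k)}(U_k)$ for smooth $\psi$, where $U_k$ is a random variable in $[-R,R]$. If $\mathcal X$ is symmetric, each $U_k$ can be taken symmetric.*

*Proof.* Let $\ell_k$ be $k!$ times the divided difference at $k+1$ distinct letters $y_0,\dots,y_k$. The Hermite–Genocchi formula (see de Boor, 2005) states that this equals $\mathbb E\,\psi^{(k)}(\sum_it_iy_i)$, with $t$ uniform on the simplex. In the symmetric case, average with the same functional at $-y_0,\dots,-y_k$. The matrix $(\ell_k(x^j))_{k,j<q}$ is triangular with diagonal entries $k!$, so these functionals form a basis. ∎

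The next proposition is the main estimate. It allows the bias to have its own variance $\eta$, which is needed in Appendix C.

**Proposition B.5.** *Let $h$ be regular of step $\nu$. Let $q\ge3$, with $\mathcal X$ symmetric if $\nu=2$. Fix $\theta>1/\nu$ and $s\in\mathbb N$. For $x\in\{\pm1\}\times\mathcal X^m$, put*
$$h_x=h\Big(\sqrt\eta\,g_0x_0+\sqrt\varepsilon\sum_{i=1}^mg_ix_i\Big).$$
*For $\delta\in\mathbb N^{m+1}$ with $|\delta|\in\nu\mathbb N$ and $|\delta|\le s$, let $\Gamma_\delta$ be the least value of $\|a\|^2$ subject to $\langle a,h_x\rangle=x^\delta$ for all such $x$. As $\eta\to0$, uniformly over $0<\varepsilon\le\eta$ and $\kappa^{\theta m}\le1/\eta$,*
$$\Gamma_0=(1+o(1))\frac{\kappa^m}{h(0)^2},\qquad\Gamma_\delta\le C\varepsilon^{-|\delta|}\kappa^m.$$

*Proof.* Put $\varepsilon_0=\eta$ and $\varepsilon_i=\varepsilon$ for $i\ge1$. Since $\kappa>1$, we have $m=O(\log(1/\eta))$.

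*Step 1: change of basis.* Apply Lemma B.4 to each coordinate, using the alphabet $\{\pm1\}$ for $x_0$. Let $\ell_\alpha$ be the tensor products of the resulting functionals, and let $U_{i,k}$ be the associated variables, independent across $i$. If $\nu=2$, both $h_x$ and $x^\delta$ are invariant under $x\mapsto-x$, so $\ell_\alpha$ annihilates both when $|\alpha|$ is odd.

Let $V\subset W$ be spanned by the monomials with $|\alpha|\in\nu\mathbb N$. Define linear maps $T:V\to L^2$ and $L:V\to\mathbb R$ by
$$Tg^\alpha=g^\alpha\,\frac{\mathbb E_U\,h^{(|\alpha|)}(Z_\alpha)}{c_{|\alpha|}},\qquad Z_\alpha=\sum_{i=0}^m\sqrt{\varepsilon_i}\,g_iU_{i,\alpha_i},\qquad L(g^\alpha)=\frac{\ell_\alpha(x^\delta)}{c_{|\alpha|}\prod_i\varepsilon_i^{\alpha_i/2}}.$$
Applying the $\ell_\alpha$ shows that the constraints are equivalent to
$$\langle a,Tv\rangle=L(v)\quad\text{for all }v\in V. \tag{4}$$

*Step 2: $T$ is close to the inclusion $I:V\to L^2$.* For $j\in\nu\mathbb N$, Lemma B.1 gives a tame $\rho_j$ with $\rho_j(k)=c_{k+j}/c_k$ on $\nu\mathbb N$. Fix $J\in\nu\mathbb N$, to be chosen below. Taylor's formula gives
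$$T=I+\sum_{0<j<J,\ j\in\nu\mathbb N}\frac1{j!}N_jM_{\rho_j}+E_J,\qquad N_jg^\alpha=g^\alpha\,\mathbb E_UZ_\alpha^j,$$
where $E_J$ is the remainder.

Expanding $Z_\alpha^j$ writes $N_j$ as a sum of $(m+1)^j$ tensor products, each with a scalar factor at most $\eta^{j/2}$. In each product, at most $j$ coordinates carry an operator $g_i^k\mapsto\mathbb E[U_{i,k}^l]\,g_i^{k+l}$ with $l\le j$. The other coordinates carry the inclusion. So $\|N_j\|\le C_j(m+1)^j\eta^{j/2}$. Since $j\ge\nu$, Lemma B.3 gives
$$\|N_jM_{\rho_j}\|\le C_j(m+1)^{C_j}\eta^{\nu/2}\kappa^{m/2}\le C_j(m+1)^{C_j}\eta^{(\nu-1/\theta)/2}\to0.$$

For the remainder, let $k=|\alpha|\le q(m+1)$. By (2),
$$|E_Jg^\alpha|\le C^{k+J+1}|\rho_J(k)|\,|g^\alpha|\;\mathbb E_U\big[|Z_\alpha|^Je^{C|Z_\alpha|}\big].$$
Given $U$, the variable $Z_\alpha$ is a centered Gaussian of variance at most $\eta(m+1)R^2$, which is below $1$ for small $\eta$. There is a constant $C_0$, depending only on $q$, such that $\|g^\alpha\|_{L^4}\le C_0^{m+1}$ and $\sum_\alpha|v_\alpha|\le C_0^{m+1}\|v\|$ for all $v=\sum_\alpha v_\alpha g^\alpha\in W$. The second bound holds because each of the at most $q^{m+1}$ coefficient functionals is a tensor product. Hölder's inequality now gives
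$$\|E_J\|\le C_J(m+1)^{C_J}C_1^{\,m}\,\eta^{J/2},$$
where $C_1$ does not depend on $J$. Since $C_1^m$ is at most a fixed power of $1/\eta$, a large fixed $J$ makes this tend to $0$. Hence $\|T-I\|\to0$ uniformly.

*Step 3: the norm of $L$.* By Step 2, $T$ is injective for small $\eta$. So (4) is solvable, and the least norm of a solution is
$$\sup_{v\ne0}\frac{|L(v)|}{\|Tv\|}=(1+o(1))\|L\|.$$
Evaluation at $0$ on $W$ is represented by $\prod_{i=1}^mK_q(g_i)$. This polynomial is even, so it lies in $V$, and its squared norm is $\kappa^m$. For $\delta=0$ we have $L(v)=v(0)/h(0)$, which gives the first claim.

In general, $\ell_\alpha(x^\delta)$ vanishes unless $\alpha\le\delta$ coordinatewise. Thus $L$ is a combination of at most $2^s$ functionals $v\mapsto\partial^\alpha v(0)$, with coefficients $O(\varepsilon^{-|\delta|/2})$. Each satisfies
$$|\partial^\alpha v(0)|\le\kappa^{m/2}\|\partial^\alpha v\|\le q^{s/2}\kappa^{m/2}\|v\|.$$
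This gives the second claim. ∎

**Proof of Theorem 5.3.** Use Proposition B.5 with $m=d$, $\eta=\varepsilon$ and $\theta=\log A/\log\kappa$, and restrict to $x_0=1$. Let $\alpha\in\mathbb N^d$ with $|\alpha|\le s$.

For type I, take $h=\sigma$ and $\delta=(0,\alpha)$. For type II with $s$ even, take $\delta=(|\alpha|\bmod2,\alpha)$, so that $|\delta|\le s$. The minimum-norm solution is then a combination of the even functions $h_x$, so it is orthogonal to the linear part of $\sigma$. For type II with $s=1$, treat the constant in the same way and represent $x_i$ by $a=2w_i/\varepsilon$.

In each case $x^\alpha$ is represented on $\mathcal X^d$ with squared norm at most $C\varepsilon^{-s}\kappa^d$. So $\|a^*\|\le CB\varepsilon^{-s/2}\kappa^{d/2}$, and Lemma A.1 concludes. ∎

## C Proof of Theorem 6.1

Let $\bar a$ be the minimum-norm interpolator of the constant task for the activation $h$, and put $\Gamma=\|\bar a\|^2$. Set $\Gamma=\infty$ if there is no interpolator.

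*Step 1: an exact formula.* Split $a^*=a_{\rm odd}+a_{\rm even}$ under $(w,b)\mapsto-(w,b)$. Then
$$F^*(x)=\tfrac12\mathbb E[a_{\rm odd}\,(w\cdot x+b)]+\mathbb E[a_{\rm even}\,h(w\cdot x+b)].$$
By the symmetries in Section 3.2, the first term equals $y(1+x_1)/2$, where $y=\frac12\mathbb E[a^*\beta]$. The second term therefore equals $1-y$ on the training set. It follows that
$$\|a^*\|^2\ge\frac{2y^2}{\varepsilon}+(1-y)^2\Gamma.$$
If $\Gamma<\infty$, then for every $y$ the interpolator $y\beta/\varepsilon+(1-y)\bar a$ attains this bound. Minimizing over $y$ gives
$$a^*=\frac{y\beta}{\varepsilon}+(1-y)\bar a,\qquad y=\frac{\varepsilon\Gamma}{2+\varepsilon\Gamma}.$$
If $\Gamma=\infty$, then $y=1$ and $a^*=\beta/\varepsilon$.

Since $h'$ is smooth, odd and bounded, $|h'(t)|\le C\min(1,|t|)$. For $x\in\mathcal X^d$ this gives
$$\|h(w\cdot x+b)-h(\beta+w'\cdot x')\|\le C\sqrt\varepsilon\,\min(1,\sqrt{\varepsilon d}).$$
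By Cauchy–Schwarz,
$$\Big|F^*(x)-1-y\,\frac{x_1-1}2\Big|\le C\,\frac{\sqrt{\varepsilon\Gamma}}{2+\varepsilon\Gamma}\,\min(1,\sqrt{\varepsilon d}). \tag{5}$$
It now suffices to prove that $\varepsilon\Gamma\to\tau/\sigma(0)^2$. Indeed, $y$ then has the stated limit. The right side of (5) tends to $0$ because $\varepsilon d\to0$ if $\tau<\infty$, and $\varepsilon\Gamma\to\infty$ if $\tau=\infty$.

*Step 2: the case $\tau<\infty$.* As $h$ is even and $\mathcal X$ is symmetric, the constraints with $x_0=-1$ in Proposition B.5 repeat those with $x_0=1$. So $\Gamma=\Gamma_0$ with $m=d-1$ and $\eta=2\varepsilon$. The proposition applies with $\theta=3/4$ for large $d$, and gives $\Gamma=(1+o(1))\kappa^{d-1}/\sigma(0)^2$.

*Step 3: the case $\tau=\infty$.* Let $m\le d-1$ be the largest integer with $\kappa^m\le\varepsilon^{-7/6}$. Keep only the training points whose last $d-1-m$ coordinates equal a fixed letter $x_*$ of least modulus. Dropping constraints cannot increase the minimum norm.

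The frozen coordinates merge with $\beta$ into a bias of variance
$$\eta=\varepsilon\big(2+(d-1-m)x_*^2\big)\le C\varepsilon^{2/3}.$$
The inequality uses that $x_*=0$ or $\varepsilon\le d^{-3}$. With $\theta=5/9$, we have $\kappa^{\theta m}\le\varepsilon^{-35/54}\le1/\eta$ for small $\varepsilon$. Proposition B.5 then gives
$$\varepsilon\Gamma\ge\frac{1-o(1)}{\sigma(0)^2}\,\min\big(\varepsilon\kappa^{d-1},\ \varepsilon^{-1/6}/\kappa\big)\to\infty.\qquad∎$$

## D Proof of Theorem 6.2

*Step 1: the choice of $u$.* Let $K=K_q$. The Hermite differential equation gives $H_k''(0)=-kH_k(0)$. Hence
$$K(g)=\kappa\big(1-\omega g^2+O(g^4)\big),\qquad\omega=\frac1{2\kappa}\sum_{k<q}kH_k(0)^2>0.$$
Let $\mu=\langle D_uK,1\rangle$, and let $\zeta\ge1$ be the norm of $D_u$ on the even polynomials of degree less than $q$. On that space, $D_u^*D_u$ is a polynomial in $u^2$. At $u=0$ it is the rank-one operator $P\mapsto\langle K,P\rangle K$. First-order perturbation of its simple top eigenvalue gives $\zeta^2=\|D_uK\|^2/\kappa+O(u^4)$. Therefore
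$$\mu=\kappa\,e^{-\omega u^2+O(u^4)},\qquad\zeta^2=\kappa\,e^{-2\omega u^2+O(u^4)}.$$
Define $u>0$ by $A=\kappa e^{-3\omega u^2/2}$. If $A$ is close enough to $\kappa$, then $u<1$ and
$$\zeta^2<A<\mu,\qquad\frac{\zeta^3\sqrt\kappa}{A^2}=e^{O(u^4)}<\frac\mu A. \tag{6}$$

*Step 2: one coordinate.* For $x\in\mathcal X$, let $e_x(g)=\cosh(\sqrt\varepsilon\,xg)$. Let $\mathcal E\subset L^2$ be the span of these functions, and let $k_\varepsilon\in\mathcal E$ represent evaluation at $0$.

By Lemma B.4, $\mathcal E$ is spanned by the functions $g^j\,\mathbb E_U\cosh(\sqrt\varepsilon\,U_jg)$ with $j<q$ even. These have the same value at $0$ as $g^j$. As $\varepsilon\to0$, they converge to $g^j$ in $L^2$, and their images under $D_u$ converge to $D_ug^j$. So $k_\varepsilon\to K$, $D_uk_\varepsilon\to D_uK$, and the norm of $D_u:\mathcal E\to L^2$ tends to $\zeta$. Also $e_x\to1$ and $D_ue_x\to1$.

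*Step 3: an exact formula.* Let $m=d-1$, $\mathbf D=D_u^{\otimes m}$ and $\mathbf k=k_\varepsilon^{\otimes m}$. For $x'\in\mathcal X^m$, let $v=\bigotimes_{i\ge2}e_{x_i}$. Averaging $\phi_{(1,x')}$ over the signs of $w_2,\dots,w_d$ gives $\Psi v$, where $\Psi:\mathcal E^{\otimes m}\to L^2$ is the linear map
$$\Psi v=e^\beta v+\sinh(u\beta)\,\mathbf Dv.$$
Since $a^*$ is invariant under these sign changes, $a^*=\Psi r$ for some $r\in\mathcal E^{\otimes m}$. The constraints read $\langle\Psi r,\Psi v\rangle=1=\langle\mathbf k,v\rangle$, so $\Psi^*\Psi r=\mathbf k$.

Write $\Psi^*\Psi=e^{4\varepsilon}(I+Q)$. Then
$$\langle Qv_1,v_2\rangle=\lambda_1\big(\langle\mathbf Dv_1,v_2\rangle+\langle v_1,\mathbf Dv_2\rangle\big)+\lambda_2\langle\mathbf Dv_1,\mathbf Dv_2\rangle,$$
where $\lambda_1=e^{-4\varepsilon}\mathbb E[e^\beta\sinh(u\beta)]\sim2u\varepsilon$ and $\lambda_2=e^{-4\varepsilon}\mathbb E\sinh^2(u\beta)\sim2u^2\varepsilon$. By Step 2 and (6), $\|Q\|\le\varepsilon\zeta^{2m}e^{o(m)}\to0$.

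At the point $(-1,x')$, the variable $\beta$ in the feature is replaced by $b-w_1$, which has the same law and is independent of $(\beta,w')$. Using $\mathbb Ee^\beta=e^\varepsilon$ and $\mathbb E\sinh(u\beta)=0$, we get
$$F^*(-1,x')=e^\varepsilon\langle\Psi r,v\rangle=e^{2\varepsilon}\langle r,v\rangle=e^{-2\varepsilon}\langle(I+Q)^{-1}\mathbf k,v\rangle.$$

*Step 4: the estimate.* We expand
$$\langle(I+Q)^{-1}\mathbf k,v\rangle=1-\langle Q\mathbf k,v\rangle+\langle(I+Q)^{-1}Q\mathbf k,Qv\rangle.$$
Each of the three inner products in $\langle Q\mathbf k,v\rangle$ factors over the coordinates. By Step 2, the factors tend to $\mu$, $1$ and $\mu$ respectively. All three terms are therefore positive for large $d$, and
$$\langle Q\mathbf k,v\rangle=(\mu/A)^me^{o(m)}.$$
Step 2 also gives $\|Q\mathbf k\|\le\varepsilon\zeta^{2m}\kappa^{m/2}e^{o(m)}$ and $\|Qv\|\le\varepsilon\zeta^me^{o(m)}$. The last term of the expansion is thus at most $(\zeta^3\sqrt\kappa/A^2)^me^{o(m)}$ in absolute value.

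These estimates are uniform in $x'$. By (6), the middle term grows exponentially and dominates the other two. ∎

## E Proof of Proposition 6.3

For $r>0$, define
$$\Lambda_rF=F(1,r)+F(1,-r)-\tfrac12F(1,2r)-\tfrac12F(1,-2r),$$
with $x_3,\dots,x_d$ set to $0$. This functional sends the constant $1$ to $1$ and annihilates $x\mapsto\max(w_2x_2,0)$. Since $|\sigma(\beta+z)-\max(z,0)|\le|\beta|+\log2$, we have $|\Lambda_r\phi|\le3(|\beta|+\log2)$ for all $r$.

If $w_2\ne0$, then $\sigma(\beta+rw_2)+\sigma(\beta-rw_2)=\beta+r|w_2|+o(1)$ as $r\to\infty$. So $\Lambda_r\phi\to\beta/2$ almost surely. By dominated convergence, every interpolator $a$ satisfies $\mathbb E[a\beta]=2$.

The solution of this single equation with least norm is $a=\beta/\varepsilon$. Since $\sigma(t)-t/2$ is even, it gives $F_a(x)=(1+x_1)/2$, which interpolates. Hence $a^*=\beta/\varepsilon$. ∎

## F Proof of Example 5.2

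By Lemma B.1, finitely many values of a sequence may be ignored when checking tameness.

*Type I.* The growth bound in (2) is immediate in all three cases. For $\cos t+\sin t$, the ratio $c_{k+1}/c_k$ is $(-1)^k$. For $e^t$ plus a polynomial, it is eventually $1$.

For $e^t+\sinh(ut)$, we have $c_k=1+u^k\mathbf 1_{k\text{ odd}}$, which is tame. The sequence $1/c_k$ corresponds to the functional
$$P\mapsto P(1)+\sum_{j\ge1}(-1)^j\,\frac{P(u^j)-P(-u^j)}2.$$
This is bounded by $\max|P|+\frac u{1-u}\max|P'|$. So $1/c_k$ is tame, and hence so is $c_{k+1}/c_k$.

*Softplus.* Here the even part is
$$h(t)=\log\big(2\cosh(t/2)\big)=\log2+\sum_{n\text{ odd}}\log\Big(1+\frac{t^2}{\pi^2n^2}\Big),$$
where sums run over positive integers. Its derivative is bounded. For even $k\ge2$,
$$h^{(k)}(t)=-2(k-1)!\sum_{n\text{ odd}}\operatorname{Re}\,(t+i\pi n)^{-k}.$$
Let $Z(k)=\sum_{n\text{ odd}}n^{-k}$. Then $|h^{(k)}(t)|\le|c_k|=2(k-1)!\,\pi^{-k}Z(k)$, and
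$$\frac{c_{k+2}}{c_k}=-\frac{k(k+1)}{\pi^2}\cdot\frac{Z(k+2)}{Z(k)},\qquad\frac{Z(k+2)}{Z(k)}=\sum_{n,l\text{ odd}}\frac{\mu_{\rm M}(l)}{n^2}\,(nl)^{-k},$$
where $\mu_{\rm M}$ is the Möbius function. Extend the last sequence by $0$ at $k=0,1$. It corresponds to the functional
$$P\mapsto\sum_{n,l\text{ odd}}\frac{\mu_{\rm M}(l)}{n^2}\Big(P\big(\tfrac1{nl}\big)-P(0)-\tfrac1{nl}P'(0)\Big).$$
This is bounded by $\max|P''|\sum_{n,l}n^{-4}l^{-2}$, so the sequence is tame.

*SiLU plus a constant $c\ne0$.* With $h$ and $c_k$ as for softplus, the even part is $\tilde h(t)=th'(t)+c$, which has a bounded derivative. For even $k\ge2$, we have $\tilde h^{(k)}(t)=th^{(k+1)}(t)+kh^{(k)}(t)$. So $\tilde c_k=kc_k$ and $|\tilde h^{(k)}(t)|\le t^2|c_{k+2}|+k|c_k|$, which gives the growth bound. The ratio $\tilde c_{k+2}/\tilde c_k=-(k+1)(k+2)\pi^{-2}Z(k+2)/Z(k)$ is tame.

*GELU plus a constant $c\ne0$.* Let $\Phi$ be the normal distribution function. The even part is $h(t)=t(\Phi(t)-\frac12)+c$, which has a bounded derivative. The function $h''=\Phi'-\Phi'''$ has a positive Fourier transform, so $|h^{(k)}(t)|\le|c_k|$ for even $k\ge2$. For these $k$, we have $c_k=k\,\Phi^{(k-1)}(0)\ne0$ and
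$$\frac{c_{k+2}}{c_k}=-\frac{(k+2)(k-1)}{k}.$$
The sequence $1/k$, extended by $0$ at $k=0$, corresponds to $P\mapsto\int_0^1(P(t)-P(0))\,t^{-1}dt$, which is bounded by $\max|P'|$. So the ratio is tame. ∎
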